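# Minimax forecasting of spatio-temporal data from an infinite past: three rates for three kinds of noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a spatio-temporal series is regressed on its whole past, the covariate is infinite-dimensional, and its law is generated by the function to be estimated. We determine the minimax forecasting rate when the mean is Lipschitz in an $\ell^2$ norm that discounts lag $j$ by $j^{-\tau}$, where $\tau>1$. Up to factors $(\log n)^{o(1)}$, the squared risk is $(\log n)^{-(2\tau-1)}$ for arbitrary light-tailed errors, $(\log n)^{-2\tau}$ for errors with finite Fisher information, and $(\log n)^{-(2\tau+1)}$ for Gaussian errors with a bounded mean function. The first rate is the one given by small-ball probabilities, which is therefore suboptimal as soon as the noise is smooth. No stationarity, mixing or contraction condition is needed. The upper bounds extend to a mean surface observed at one random site per period. We also show that some lower bound on $\tau$ is necessary.

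## 1 Introduction

The record of a monitoring network grows with every reading, and there is seldom a good reason to cut it off at a fixed lag. Roy, Deb, Karmakar and Roy (2026) therefore regress a spatio-temporal response on an infinite-dimensional covariate. In their study of air pollution in Delhi, the covariate is the history of the network, and histories are compared in an $\ell^2$ distance that discounts older readings. With $d$ sites, the model is

$$
Y_t(s)=\mu(X_t,s)+\sigma(X_t,s)\,\epsilon_t(s),\qquad X_t=(Y_{t-1},Y_{t-2},\dots),\qquad s=1,\dots,d. \tag{1}
$$

We ask how accurately any method can forecast $\mu(X_t,\cdot)$ from $n$ observations, and what dependence assumptions this requires.

Suppose that lag $j$ is discounted by $j^{-\tau}$ and that $\mu$ is Lipschitz. A sample of size $n$ contains close matches for about $\log n$ lags of the current history. The remaining lags leave a squared distance of order $\sum_{j>\log n}j^{-2\tau}\asymp(\log n)^{-(2\tau-1)}$. We call this the *small-ball rate*, since it is what the usual analysis of kernel estimators gives. For $\tau>1$, we show that the optimal rate depends on the noise.

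| Errors | Minimax squared risk, up to $(\log n)^{o(1)}$ |
|---|---|
| Arbitrary | $(\log n)^{-(2\tau-1)}$ |
| Finite Fisher information | $(\log n)^{-2\tau}$ |
| Gaussian and homoscedastic, with $\mu$ bounded | $(\log n)^{-(2\tau+1)}$ |

The difficulty is feedback. The law of $X_t$ is unknown and depends on $\mu$, and the dynamics may amplify small differences. Feedback can even arrange the possible histories into an error-correcting code, on which the Lipschitz condition says very little. We prove that smooth noise prevents this when $\tau>1$.

### 1.1 Existing literature and our contribution

Linton and Sancetta (2009) proved consistency for regression on an infinite past. Hong and Linton (2020) obtained logarithmic rates for a kernel estimator under mixing and near-epoch dependence. Roy et al. (2026) treated spatial responses and replaced mixing by a polynomial moment contraction (PMC) condition. Both kernel analyses rest on small-ball probabilities. In (1), redrawing the error $j$ steps back moves $X_t$ by at least order $j^{-\tau}$, so their PMC condition requires $\tau>2$.

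For independent functional data, Mas (2012) derived lower bounds at a fixed covariate value from small-ball probabilities. Meister (2016) found the optimal integrated rate for the least favourable design. In sequential prediction, Wu, Hosseini and Santhanam (2018) studied sources of unbounded memory under a continuity condition, and Aggarwal (2026) treated linear logistic models with exogenous inputs.

The closest work concerns independent samples from product or log-concave measures (Adcock, Griebel and Maier, 2024; Adcock, Maier and Parhi, 2025; Bizeul and Klartag, 2025). In particular, Liu (2026) obtained the order $(\log n)^{-(2\tau+1)}$ for a known product design with variances $j^{-2\tau}$. The exponents $2\tau$ and $2\tau-1$ also occur there, for infinite-dimensional outputs and for fixed designs respectively. Liu's upper bound uses Hermite expansions, and that paper notes that correlated non-Gaussian inputs would need a replacement for them. A nonlinear autoregression has such inputs, and their law is unknown. Our contributions are as follows.

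- **(a)** We find the minimax exponent in each of the three noise classes. To our knowledge, these are the first rates for Lipschitz autoregression of infinite order that beat the small-ball rate.
- **(b)** We construct one forecast that attains all three exponents, with no assumption of stationarity, ergodicity, mixing, contraction or small-ball probability.
- **(c)** We extend the result to irregular sites and to weighted $\ell^1$ smoothness, and show that the exponent $2\tau$ fails when $\tau<1/\sqrt2$.

Several ingredients are borrowed. Kanade and Mossel (2015) proposed eigenfunctions of a Gibbs sampler as a substitute for the Fourier basis, and counting eigenvalues by a heat trace is classical. We also use canonical paths (Diaconis and Stroock, 1991), soft covering (Wyner, 1975) and exponential weights. The condition $\tau>1$ is the square-summability of variations familiar from Johansson and Öberg (2003). The new steps are an eigenvalue count that needs no mixing (Proposition 1) and an iteration that removes the dependence on the unknown design (Proposition 2).

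Section 2 describes the model and the forecast, Section 3 states the results, and Section 4 concludes. All proofs are in the supplementary material.

### 1.2 Notations

We write $|\cdot|$ for the Euclidean norm or for cardinality, and $\|\cdot\|_Q$ for the norm of $L^2(Q)$. The Hellinger distance is given by $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The variance of a vector is the sum of the variances of its coordinates. Constants $c,C>0$ depend only on the fixed model parameters and may change between lines. The sample size $n$ is always sufficiently large.

## 2 Nonparametric forecasting

### 2.1 Mathematical framework

Fix $d\ge1$, $\tau>1$ and $L\ge L_0\sqrt d$, where $L_0$ is a large absolute constant. Only Theorem 3 concerns smaller $\tau$. Let $\chi$ be the space of sequences $x=(x_1,x_2,\dots)$ in $\mathbb R^d$ with

$$
\|x\|^2=\sum_{j\ge1}j^{-2\tau}|x_j|^2<\infty .
$$

Finite sequences are padded with zeros. We consider processes $(Y_t)_{t\le n}$ such that, for $1\le t\le n$, the law of $Y_t$ given its past is $p(\cdot\mid X_t)$. Here $p$ is an unknown probability kernel on $\chi$, with mean $\mu(x)\in\mathbb R^d$.

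**(A1)** $|\mu(0)|\le L$, the map $\mu$ is $L$-Lipschitz, and $\mathbb E\exp(|Y_t|^2/L^2)\le2$ for all $t\le n$.

**(A2)** $h\big(p(\cdot\mid x),p(\cdot\mid x')\big)\le L\|x-x'\|$ for all $x,x'\in\chi$.

**(A3)** $p(\cdot\mid x)=N(\mu(x),\Gamma)$ for an unknown matrix $I\preceq\Gamma\preceq LI$, and $|\mu|\le L$.

Let $\mathcal P_1$ be the class of processes satisfying (A1). Let $\mathcal P_2$ and $\mathcal P_3$ be the subclasses satisfying (A2) and (A3) respectively. Since $h(N(v,\Gamma),N(v',\Gamma))\le|v-v'|$, we have $\mathcal P_3\subset\mathcal P_2\subset\mathcal P_1$.

Assumption (A2) expresses smoothness of the noise. Suppose that in (1) the functions $\mu$ and $\sigma$ are Lipschitz, $\sigma$ is bounded away from zero, and the error vector has a density $q$ with $\int(1+|u|^2)|\nabla\sqrt q|^2<\infty$. Differentiating in location and scale gives (A2), after enlarging $L$. The errors may be correlated across sites. No constant is required to be small, and $\mathcal P_2$ contains non-ergodic processes.

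The minimax risk is

$$
R_n(\mathcal P)=\inf_{\hat\mu}\ \sup_{\mathcal P}\ \frac1n\sum_{t=1}^n\mathbb E\,|\hat\mu_t-\mu(X_t)|^2,
$$

where $\hat\mu_t$ is a function of $Y_1,\dots,Y_{t-1}$. It is the excess squared forecast error over an oracle who knows $\mu$ and the entire past.

### 2.2 Estimation methodology

Set

$$
\ell=\Big\lfloor\frac{\log n}{(\log\log n)^4}\Big\rfloor,\qquad M=\ell^3,\qquad \eta=\ell^{-2\tau-14},\qquad A=C_0\sqrt{\log\ell}.
$$

Choose $C_0$ so large that $\mathbb E|Y_t|^2\mathbf 1\{|Y_t|>A\}\le\eta^2$ under (A1), and that each Gaussian law in (A3) has mass at most $\eta$ outside $[-A,A]^d$.

Divide $[-A,A]^d$ into at most $\ell^C$ congruent cubes of diameter at most $\eta$. Let $\Sigma$ be the set of their centres, and let $[y]$ be the centre nearest to $y$. The forecast uses the rounded window $U_t=([Y_{t-1}],\dots,[Y_{t-M}])$. The target accuracies are

$$
\varepsilon_1=CA\ell^{1/2-\tau},\qquad \varepsilon_2=C\ell^{-\tau}\log\ell,\qquad \varepsilon_3=\ell^{-\tau-1/2}\exp\{C(\log\ell)^{\tau/(2\tau-1)}\}.
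$$

Define $\bar p(\cdot\mid x)$ by drawing $Y$ from $p(\cdot\mid x)$, rounding it, and replacing the result with probability $\eta$ by a uniform element of $\Sigma$. This operation preserves (A2). For $z\in\Sigma^{\mathbb N}$ and $0\le m\le M$, put

$$
Q_{p,z,m}(u)=\prod_{j=1}^m\bar p(u_j\mid u_{j+1},\dots,u_m,z),\qquad u\in\Sigma^m .
$$

This is the law of $m$ steps of the rounded chain started from the past $z$, with the most recent symbol written first.

Fix $k\in\{2,3\}$. Let $\mathcal Q_m$ be the set of these laws as $z$ varies and $p$ ranges over the kernels of $\mathcal P_k$. Let $\mathcal F_m$ be the set of $L$-Lipschitz maps $F:\Sigma^m\to\mathbb R^\Sigma$ with $|F|\le A^2$. When $k=3$, we also require $F=\Psi\circ f$, where $f:(\mathbb R^d)^m\to\mathbb R^d$ is $L$-Lipschitz and $\Psi$ is $1$-Lipschitz. Real-valued functions are included as a first coordinate. In both cases the transition probabilities themselves belong to the class:

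$$
G_{p,z,m}(u):=\big(\sqrt{\bar p(a\mid u,z)}\big)_{a\in\Sigma}\in\mathcal F_m . \tag{2}
$$

Call a finite set *small* if the logarithm of its cardinality is at most $\exp(C\ell\log^3\ell)$. This bound is $n^{o(1)}$. Our first result treats one design at a time.

**Proposition 1.** *For every $m\le M$ and $Q\in\mathcal Q_m$, there is a small partition of $\mathcal F_m$ into sets of $L^2(Q)$-diameter at most $\varepsilon_k$.*

The partition depends on $Q$, which is unknown. However, by (2), a rough description of the functions in $\mathcal F_m$ gives a rough description of the design. This in turn gives a better description of the functions. Iterating yields the next result.

**Proposition 2.** *For every $m\le M$, the pairs in $\mathcal Q_m\times\mathcal F_m$ can be labelled from a small set so that $\|F-F'\|_Q\le2\varepsilon_k$ whenever $(Q,F)$ and $(Q',F')$ have the same label.*

One dictionary therefore serves all processes at once.

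**Proposition 3.** *There is a small set $\mathcal N$ of functions $\Sigma^M\to[-A^2,A^2]$, depending only on $(n,\tau,L,d)$, with the following property. For each $k\in\{1,2,3\}$, each process in $\mathcal P_k$, and each $L$-Lipschitz $f:\chi\to\mathbb R$ with $|f(0)|\le L$, some $g\in\mathcal N$ satisfies*

$$
\frac1n\sum_{t=M+1}^n\mathbb E\{f(X_t)-g(U_t)\}^2\le C\varepsilon_k^2 .
$$

**Algorithm 1.** Treat each coordinate of $Y_t$ separately, and let $\tilde Y_t$ be that coordinate clipped to $[-A^2,A^2]$. Forecast $0$ for $t\le M$. For $t>M$, forecast the average of $g(U_t)$ over $g\in\mathcal N$, with weights proportional to

$$
\exp\Big(-\frac1{8A^4}\sum_{M<i<t}\{\tilde Y_i-g(U_i)\}^2\Big).
$$

## 3 Asymptotic properties

### 3.1 Minimax rates for the mean

**Theorem 1.** *Let $\tau>1$. For $k=1,2,3$,*

$$
c\,(\log n)^{-(2\tau+k-2)}\ \le\ R_n(\mathcal P_k)\ \le\ \omega_{n,k}\,(\log n)^{-(2\tau+k-2)},
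$$

*where $\omega_{n,1}=\omega_{n,2}=(\log\log n)^C$ and $\omega_{n,3}=\exp\{C(\log\log n)^{\tau/(2\tau-1)}\}$. In particular,*

$$
R_n(\mathcal P_k)=(\log n)^{-(2\tau+k-2)+o(1)}.
$$

*Algorithm 1 attains all three upper bounds. The lower bounds already hold for stationary processes with iid additive errors of known law.*

For a stationary process, the upper bounds also hold for a single forecast at time $n$. Run Algorithm 1 on the last $t-1$ observations, average the resulting forecasts over $t\le n$, and apply Jensen's inequality.

### 3.2 Mean surfaces observed at irregular sites

Suppose that at time $t$ we also observe one site $S_t\in[0,1]^{d'}$ and a reading $W_t$ there. Assume that $S_t$ is uniform and independent of all earlier variables, that $\mathbb E\exp(W_t^2/L^2)\le2$, and that

$$
\mathbb E(W_t\mid S_t,\ \text{all earlier variables})=f(X_t,S_t).
$$

The choice $Y_t=(S_t,W_t)$ is allowed, so the covariate may be the whole record of past sites and readings.

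**Corollary 1.** *Let $(Y_t)\in\mathcal P_k$, let $|f(0,s)|\le L$, and let $f$ be $L$-Lipschitz in each argument. There are forecasts $\hat f_t$, based on the observations at times $1,\dots,t-1$, such that uniformly over these models*

$$
\frac1n\sum_{t=1}^n\mathbb E\int\{\hat f_t(s)-f(X_t,s)\}^2\,ds\le\omega_{n,k}\,(\log n)^{-(2\tau+k-2)}.
$$

### 3.3 Other ways of discounting the past

Chains with infinite memory are often defined by a weighted $\ell^1$ Lipschitz condition (Doukhan and Wintenberger, 2008). Under that condition, smooth noise alone gains two powers of $\log n$.

**Theorem 2.** *Replace the norm on $\chi$ by $\sum_jj^{-\alpha}|x_j|$, where $\alpha>3/2$. Then, up to powers of $\log\log n$, the risk $R_n(\mathcal P_1)$ is of order $(\log n)^{-(2\alpha-2)}$ and $R_n(\mathcal P_2)$ is of order $(\log n)^{-2\alpha}$.*

We return to the $\ell^2$ norm. If the discount is slow enough, feedback can write an error-correcting code even through smooth noise.

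**Theorem 3.** *If $1/2<\tau<1$, then $R_n(\mathcal P_2)\ge(\log n)^{-(2\tau-1)/(1-\tau)-o(1)}$. In particular, the exponent $2\tau$ is not attainable when $\tau<1/\sqrt2$.*

## 4 Conclusion

For $\tau>1$, the accuracy of forecasts from an infinite past is determined by the discount and the noise, and attaining it needs no separate dependence assumption. Small-ball probabilities give the correct exponent only for the class with unrestricted errors.

Our risk is evaluated at the covariates that actually occur, so the results do not conflict with lower bounds at a fixed point. Algorithm 1 is not computationally efficient, and the factors $\omega_{n,k}$ may be removable. We have not determined the exponents of $\mathcal P_2$ and $\mathcal P_3$ for $\tau\le1$.

---

# Supplementary material

## S.1 Auxiliary lemmas

If $x$ and $x'$ have entries in $\Sigma\cup\{0\}$ and share their first $r\ge0$ lags, then

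$$
\|x-x'\|\le CA(r+1)^{1/2-\tau}. \tag{S.1}
$$

These bounds are square-summable because $\tau>1$. Put $\theta=1/\log(|\Sigma|/\eta)$, so that $1/\theta\le C\log\ell$.

**Lemma 1.** *If $\alpha,\beta$ are laws on $\Sigma$ with all masses at least $\eta/|\Sigma|$, then*

$$
\sum\alpha(\alpha/\beta)^\theta\le1+11h^2(\alpha,\beta),\qquad \mathrm{KL}(\alpha\|\beta)\le11h^2(\alpha,\beta)/\theta .
$$

*Proof.* Let $\rho=\alpha/\beta$ and $g(\rho)=\rho^{1+\theta}-1-(1+\theta)(\rho-1)$. The first sum equals $1+\sum\beta g(\rho)$. If $\rho\le4$, the bound $\rho^\theta\le1+\theta(\rho-1)$ gives $g(\rho)\le(\rho-1)^2\le9(\sqrt\rho-1)^2$. If $\rho>4$, the bound $\rho^\theta\le e$ gives $g(\rho)\le e\rho\le11(\sqrt\rho-1)^2$. This proves the first inequality. The second follows by Jensen's inequality. ∎

**Lemma 2.** *There is $K=\exp(C\log^2\ell)$ for which the following hold.*

*(a) For each $Q\in\mathcal Q_m$ and each interval $B$ of lags, there is a law $\pi_B$ on $\Sigma^B$ such that the set*

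$$
\Omega_B=\{u:Q(u_B\mid u_{B^c})\le K\pi_B(u_B)\}
$$

*has $Q(\Omega_B)\ge1-\eta$.*

*(b) Put $N=\lceil K^2/\eta^2\rceil$. Every mixture $\int Q_{p,z,m}\,d\zeta(z)$ is within $L^1$-distance $3\eta$ of $N^{-1}\sum_{i\le N}Q_{p,z_i,m}$ for some $z_1,\dots,z_N$.*

*Proof.* (a) Let $Q=Q_{p,z,m}$ and $\pi_B=Q_{p,z,|B|}$. Write $u_-$ for the symbols older than $B$ and $u_+$ for the newer ones. Introduce a spare block $w\in\Sigma^B$ and two laws on $(u,w)$:

$$
\begin{aligned}
R&=Q(u_-)\,Q(u_B\mid u_-)\,\pi_B(w)\,Q(u_+\mid u_B,u_-),\\
R'&=Q(u_-)\,\pi_B(u_B)\,Q(w\mid u_-)\,Q(u_+\mid w,u_-).
\end{aligned}
$$

Generate the symbols in the order $u_-,u_B,w,u_+$. In each of the last three stretches, the two laws draw the $(r+1)$th symbol from $\bar p$ at pasts that share their first $r$ lags. By (A2) and (S.1), the squared one-step Hellinger distances have deterministic bounds with sum at most $CA^2\le C\log\ell$. Applying Lemma 1 from the last symbol backwards gives $\sum R(R/R')^\theta\le\ell^C$.

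The map $(x,y)\mapsto x^{1+\theta}y^{-\theta}$ is convex and homogeneous, so the bound persists when $w$ is summed out. The resulting marginals are $Q(u)$ and $\pi_B(u_B)Q(u_{B^c})$. Markov's inequality gives $Q(\Omega_B^c)\le\ell^CK^{-\theta}\le\eta$.

(b) Write $Q_z=Q_{p,z,m}$ and fix $\pi=Q_{z_0}$. The same argument with one stretch gives $Q_z\{Q_z>K\pi\}\le\eta$. Let $Q_z^-=Q_z\mathbf 1\{Q_z\le K\pi\}$, and draw $z_1,\dots,z_N$ independently from $\zeta$. For each $u$, the average $N^{-1}\sum_iQ^-_{z_i}(u)$ has standard deviation at most $\eta\pi(u)$. Its expected $L^1$-distance from $\int Q_z^-d\zeta$ is therefore at most $\eta$. Restoring the deleted mass costs at most $2\eta$. ∎

The next lemma gives the additional gain for Gaussian noise. We write $\partial_jf$ for the derivative in lag $j$, measured in the Frobenius norm.

**Lemma 3.** *Let $k=3$, let $Q\in\mathcal Q_m$, and let $f:(\mathbb R^d)^m\to\mathbb R^d$ be $L$-Lipschitz with $|f|\le CA$. There is a law $\nu$ on $(\mathbb R^d)^m$, with a density, such that every interval $B$ satisfies*

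$$
\mathbb E_Q\operatorname{Var}(f\mid u_{B^c})\le CK_*^2\,|B|\sum_{j\in B}\mathbb E_\nu|\partial_jf|^2+CM^2(K_*+A^2)\eta,
$$

*where $K_*=\exp\{C(\log\ell)^{\tau/(2\tau-1)}\}$.*

*Proof. Step 1: passing to continuous variables.* Let $Q=Q_{p,z,m}$. Let $\nu$ be the law of $Z$, generated for $j=m,\dots,1$ by

$$
Z_j\sim N\big(\mu([Z_{j+1}],\dots,[Z_m],z),\Gamma\big).
$$

Draw $u$ from $Q$, and move each $u_j$ to an independent uniform point $\tilde u_j$ of its cube. Averaging a Gaussian density over these cubes changes it by at most $C\eta$ in $L^1$. Hence $\tilde u$ and $Z$ can be coupled, step by step, to agree with probability at least $1-CM\eta$.

The vector $\tilde u_{B^c}$ carries no information about $u$ beyond $u_{B^c}$, and $|f(u)-f(\tilde u)|\le C\eta$. Predict $f(u)$ by the function $\mathbb E_\nu(f\mid Z_{B^c})$ evaluated at $\tilde u_{B^c}$. This gives

$$
\mathbb E_Q\operatorname{Var}(f\mid u_{B^c})\le\mathbb E_\nu\operatorname{Var}(f\mid Z_{B^c})+CA^2M\eta .
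$$

*Step 2: cutting the chain.* Let $B=[a,b]$ and $j\in B$. Define $\nu_j$ by restarting the recursion from $z$ on each of the segments $(b,m]$, $(j,b]$, $\{j\}$ and $[1,j)$. These segments are independent under $\nu_j$. By (S.1) and $|\mu|\le L$, the squared differences between the one-step means of $\nu$ and $\nu_j$ have sum at most

$$
V=C\sum_{r\ge1}\min(1,A^2r^{1-2\tau})\le C(\log\ell)^{1/(2\tau-1)}.
$$

Let $(P,P')$ be $(\nu,\nu_j)$, $(\nu_j,\nu)$ or $(\nu^{\otimes2},\nu_j^{\otimes2})$. Under $P$,

$$
\log(dP/dP')=\sum_i\langle\Delta_i,e_i\rangle+\tfrac12\sum_i|\Delta_i|^2,
$$

where the $e_i$ are independent standard Gaussian vectors and the $\Delta_i$ are predictable, with $\sum_i|\Delta_i|^2\le2V$. By the exponential martingale inequality, this exceeds $V+2\sqrt{V\log(1/\eta)}\le\log K_*$ with probability at most $\eta$. Thus every bounded $g\ge0$ satisfies

$$
\mathbb E_Pg\le K_*\mathbb E_{P'}g+\eta\sup g. \tag{S.2}
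$$

*Step 3: replacing one lag at a time.* Let $Z'$ be an independent copy of $Z$. Let $Z^{(j)}$ equal $Z'$ on $(j,b]$ and $Z$ elsewhere. The variable $f(Z^{(a-1)})$ is a randomized predictor of $f(Z)$ from $Z_{B^c}$. Therefore

$$
\mathbb E_\nu\operatorname{Var}(f\mid Z_{B^c})\le|B|\sum_{j\in B}\mathbb E_{\nu^{\otimes2}}|f(Z^{(j)})-f(Z^{(j-1)})|^2 .
$$

Under $\nu_j^{\otimes2}$, the vector $Z^{(j)}$ has law $\nu_j$, and $Z^{(j-1)}$ is obtained by redrawing its independent Gaussian coordinate $j$. By the Gaussian Poincaré inequality, the $j$th expectation computed under $\nu_j^{\otimes2}$ is at most $2L\,\mathbb E_{\nu_j}|\partial_jf|^2$. Apply (S.2) once to pass from $\nu^{\otimes2}$ to $\nu_j^{\otimes2}$, and once to return from $\nu_j$ to $\nu$, using $|\partial_jf|\le C$. ∎

## S.2 Proofs of the results

### S.2.1 Proof of Proposition 1

Leave the first $\ell$ lags aside. For $b=1,2,4,\dots$, divide the lags in $(b\ell,2b\ell]\cap[1,m]$ into at most $\ell$ consecutive blocks of length at most $b$. There are at most $C\ell\log\ell$ blocks, and $|B|\le j/\ell$ for every $j\in B$.

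On $L^2(Q)$, let $\Pi_B$ be conditional expectation given $u_{B^c}$. With $\Omega_B$ from Lemma 2, define

$$
T_B=\mathbf 1_{\Omega_B}\Pi_B\mathbf 1_{\Omega_B},\qquad \lambda_B=|B|\log|\Sigma|,\qquad H=\sum_B\lambda_B(I-T_B).
$$

The operator $H$ is self-adjoint and nonnegative. It describes a Gibbs sampler that redraws block $B$ at rate $\lambda_B$, and is killed if that update starts or ends outside $\Omega_B$.

*Step 1: $H$ has few small eigenvalues.* Run independent Poisson clocks of rates $\lambda_B$ on $[0,1]$, and let $B_1,\dots,B_r$ be the blocks in the order in which they ring. Then $e^{-H}=\mathbb E(T_{B_1}\cdots T_{B_r})$.

Fix this sequence, and let $J$ be the set of blocks that occur in it. For the killed chain to return to its starting point $u$, the last update of each $B\in J$ must produce $u_B$. By the definition of $\Omega_B$, that step has probability at most $K\pi_B(u_B)$, whatever the current state. The $(u,u)$ entry of the product is thus at most $\prod_{B\in J}K\pi_B(u_B)$. Summing over $u$ gives

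$$
\operatorname{tr}(T_{B_1}\cdots T_{B_r})\le|\Sigma|^\ell K^{|J|}\prod_{B\notin J}|\Sigma|^{|B|}.
$$

The events $\{B\notin J\}$ are independent, with probabilities $e^{-\lambda_B}=|\Sigma|^{-|B|}$. Hence

$$
\operatorname{tr}e^{-H}\le|\Sigma|^\ell(K+1)^{C\ell\log\ell}.
$$

Let $\mathcal V$ be the span of the eigenfunctions with eigenvalue at most $\ell$. Then $\dim\mathcal V\le e^\ell\operatorname{tr}e^{-H}\le\exp(C\ell\log^3\ell)$.

*Step 2: every $F\in\mathcal F_m$ is close to $\mathcal V$.* Operators act on $F$ coordinatewise. The squared distance from $F$ to its projection on $\mathcal V$ is at most $\langle F,HF\rangle/\ell$. Since $|F|\le A^2$ and $Q(\Omega_B^c)\le\eta$, we have $|\langle F,(\Pi_B-T_B)F\rangle|\le2A^4\eta$. Also $\sum_B\lambda_B\le CM\log\ell$. Therefore

$$
\langle F,HF\rangle\le\sum_B\lambda_B\,\mathbb E_Q\operatorname{Var}(F\mid u_{B^c})+M^4\eta,\qquad M^4\eta=\ell^{-2\tau-2}. \tag{S.3}
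$$

Suppose $k=2$. Changing one block in $(b\ell,2b\ell]$ changes $F$ by a squared amount at most

$$
CA^2\,b\,(b\ell)^{-2\tau}. \tag{S.4}
$$

The sum in (S.3) is then at most

$$
C\ell^{1-2\tau}\log^2\ell\sum_{b=1,2,4,\dots}b^{2-2\tau}\le C\ell^{1-2\tau}\log^2\ell .
$$

Suppose $k=3$, and write $F=\Psi\circ f$. The conditional variances of $F$ are at most those of $f$. After subtracting $f(0)$ and projecting onto a ball that contains all values on $\Sigma^m$, we may assume $|f|\le CA$. The Lipschitz condition gives $\sum_jj^{2\tau}|\partial_jf|^2\le dL^2$ almost everywhere. Also $|B|^2\le(j/\ell)^{2\tau}$ for $j\in B$. By Lemma 3, the sum in (S.3) is at most

$$
CK_*^2\log\ell\sum_{j>\ell}(j/\ell)^{2\tau}\,\mathbb E_\nu|\partial_jf|^2+M^4\eta\le CK_*^2\,\ell^{-2\tau}\log\ell .
$$

In both cases, $F$ is within $\varepsilon_k/3$ of its projection. The projections lie in a Euclidean ball of radius $A^2$ and dimension $|\Sigma|\dim\mathcal V$. This ball is covered by $(CA^2/\varepsilon_k)^{|\Sigma|\dim\mathcal V}$ sets of diameter $\varepsilon_k/3$, which give the required partition. ∎

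### S.2.2 Proof of Proposition 2

Call a family of labellings, one for each $m\le M$, *$\delta$-accurate* if equal labels for $(Q,F)$ and $(Q',F')$ imply $\|F-F'\|_Q\le\delta$.

*Step 1: a first labelling.* Set all lags beyond $\ell$ to a fixed symbol, and round each coordinate of each remaining value of $F$ to a multiple of $\eta/|\Sigma|$. Call the resulting table the *coarse label* of $F$. The set of coarse labels is small. By (S.1), equal coarse labels imply $\sup|F-F'|\le\varepsilon_1$.

Now suppose we have a small $\delta$-accurate family with $\delta\ge\sqrt\eta$. We construct a small family with accuracy

$$
\delta'=\varepsilon_k+C\ell^{1-\tau}(\log\ell)\,\delta. \tag{S.5}
$$

Since $\tau>1$, a number of repetitions depending only on $\tau$ takes the accuracy from $\varepsilon_1$ to at most $2\varepsilon_k$.

*Step 2: describing the design.* For $Q\in\mathcal Q_m$, fix a kernel $p$ that generates it. Let $Q^{[r]}$ be the law of the $r$ most recent symbols. It is a mixture over $z$ of the laws $Q_{p,z,r}$. For each $1\le r\le m$, choose $z_{r1},\dots,z_{rN}$ for this mixture by Lemma 2(b). Define the *signature* of $Q$ as the list of current labels of

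$$
(Q_{p,z_{ri},j},\,G_{p,z_{ri},j}),\qquad 0\le j<r\le m,\quad i\le N.
$$

The list has at most $NM^2\le\exp(C\log^2\ell)$ entries, so the set of signatures is small.

Suppose $Q$ and $Q'$ have the same signature. The chain rule for relative entropy and Lemma 1 give

$$
\mathrm{KL}\big(Q_{p,z_{ri},r}\,\|\,Q_{p',z'_{ri},r}\big)\le11r\delta^2/\theta .
$$

The quantity $h^2$ is jointly convex and is bounded by both the relative entropy and the $L^1$-distance. Consequently

$$
h(Q^{[r]},Q'^{[r]})\le C\delta\sqrt{r\log\ell}+2\sqrt{3\eta}\le C\delta\sqrt{r\log\ell}. \tag{S.6}
$$

*Step 3: the new labels.* For each signature, fix one design $Q_*$ that has it, together with the partition given by Proposition 1 for $Q_*$. Label $(Q,F)$ by the signature of $Q$, the coarse label of $F$, and the cell of $F$ in that partition. The set of these labels is small.

Let $(Q,F)$ and $(Q',F')$ have the same new label, and put $\phi=|F-F'|$. Then $\phi$ is $2L$-Lipschitz, $\phi\le\varepsilon_1$, and $\|\phi\|_{Q_*}\le\varepsilon_k$.

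Let $r_i=\min(2^i\ell,m)$. Let $\phi_i(u)$ be the minimum of $\phi$ over all strings that share their first $r_i$ lags with $u$, and put $\phi_{-1}=0$. The functions $\phi_i$ increase to $\phi$. The increment $\Delta_i=\phi_i^2-\phi_{i-1}^2$ depends only on the first $r_i$ lags and satisfies

$$
0\le\Delta_i\le CA(2^i\ell)^{1/2-\tau}\phi .
$$

For $i=0$ this follows from $\phi\le\varepsilon_1$, and for $i\ge1$ it follows from (S.1). By the Cauchy–Schwarz inequality,

$$
|\mathbb E_Q\Delta_i-\mathbb E_{Q_*}\Delta_i|\le h(Q^{[r_i]},Q_*^{[r_i]})\,\big(\|\Delta_i\|_Q+\|\Delta_i\|_{Q_*}\big).
$$

Summing over $i$ and using (S.6), we obtain

$$
\|\phi\|_Q^2-\|\phi\|_{Q_*}^2\le C\delta\log\ell\sum_{i\ge0}(2^i\ell)^{1-\tau}\,\big(\|\phi\|_Q+\|\phi\|_{Q_*}\big).
$$

Dividing by $\|\phi\|_Q+\|\phi\|_{Q_*}$ gives (S.5). ∎

### S.2.3 Proof of Proposition 3

Put $F(u)=f(u,0,0,\dots)$, which belongs to $\mathcal F_M$. The choice of $A$ gives $\mathbb E\|X_t-[X_t]\|^2\le C\eta^2$, where rounding acts on each lag. By (S.1),

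$$
\mathbb E\{f(X_t)-F(U_t)\}^2\le C\eta^2+CA^2M^{1-2\tau}\le\ell^{-2\tau-1}.
$$

It remains to approximate $F$. For $k=1$, take one such function for each coarse label that occurs.

Let $k\in\{2,3\}$ and $t>M$. Starting at time $t-M$, couple the process with the rounded chain whose initial past is $[X_{t-M}]$. As long as their symbols agree, the chance of a disagreement at time $i$ is at most $L\|X_i-[X_i]\|+\eta$. The law of $U_t$ is therefore within $CM\eta$ in $L^1$ of a mixture of the laws $Q_{p,z,M}$.

The same holds after averaging over $t$. By Lemma 2(b), the averaged law is within $CM\eta$ of some $N^{-1}\sum_iQ_{p,z_i,M}$. Assign to the process and to $f$ the list of labels of $(Q_{p,z_i,M},F)$, $i\le N$, from Proposition 2. The set of these lists is small.

For each list that occurs, put into $\mathcal N$ one function $g$ that gives rise to it. If $F$ has the same list as $g$, then

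$$
\frac1{n-M}\sum_{t>M}\mathbb E\{F(U_t)-g(U_t)\}^2\le4\varepsilon_k^2+CA^4M\eta\le C\varepsilon_k^2 .
$$

Finally, take the union of the dictionaries for $k=1,2,3$. ∎

### S.2.4 Proof of the upper bounds in Theorem 1 and of Corollary 1

We use the following bound (Cesa-Bianchi and Lugosi, 2006, Section 3.3). If outcomes and predictions lie in $[-b,b]$, exponential weighting with parameter $1/(8b^2)$ has cumulative squared loss at most $8b^2\log|\mathcal N|$ above that of every member of $\mathcal N$. This holds for every data sequence.

Fix a coordinate, take $b=A^2$, and let $\tilde\mu_t=\mathbb E(\tilde Y_t\mid X_t)$. Take expectations and cancel the conditional variance of $\tilde Y_t$. For every $g\in\mathcal N$,

$$
\sum_{t>M}\mathbb E(\hat\mu_t-\tilde\mu_t)^2\le\sum_{t>M}\mathbb E\{g(U_t)-\tilde\mu_t\}^2+8A^4\log|\mathcal N| .
$$

Moreover, $\mathbb E\{\tilde\mu_t-\mu(X_t)\}^2\le\eta^2$, and the first $M$ periods contribute at most $CM$. By Proposition 3, the risk is at most $C\varepsilon_k^2+n^{-1+o(1)}$. Substituting the value of $\ell$ gives the upper bounds.

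For the corollary, divide $[0,1]^{d'}$ into at most $\ell^C$ cubes of diameter at most $\eta$. Use the dictionary of all rules that assign a member of $\mathcal N$ to each cube. This dictionary is small. Apply Proposition 3 to $f(\cdot,s)$ at each centre $s$, and repeat the argument above with the clipped readings $W_t$. Since $S_t$ is uniform and independent of the past, the expected loss at $S_t$ equals the expected integrated loss. ∎

### S.2.5 Proof of the lower bounds in Theorem 1

It suffices to take $d=1$, since independent Gaussian coordinates can be appended. In each case we put a prior on $\mu$ and bound the Bayes risk at every $t\le n$. Forecasts may be clipped to the range of $\mu$. The symbols $m,N,r,\delta$ are defined afresh in each example.

**The class $\mathcal P_1$.** Let $N=2n$ and $m=\lceil24\log N\rceil$. Let $r$ be the least integer with $4^{-r}\le m^{1/2-\tau}/24$. For independent fair bits $\xi_i\in\{0,1\}$, indexed modulo $N$, put

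$$
a_t=\sum_{i=1}^r4^{-i}\xi_{t+i}\in[0,1/3],\qquad Y_t=a_{t+T}+\epsilon_t .
$$

Here $T$ is uniform modulo $N$ and the $\epsilon_t$ are independent uniform signs. For fixed $\xi$, the process is stationary.

For $s\not\equiv t$, the pairs of indices $\{s-j,t-j\}$, $0\le j<m$, form a forest, because $m<N/2$. The events $\xi_{s-j}\ne\xi_{t-j}$ are therefore independent. By Hoeffding's inequality, with probability at least $1-N^2e^{-m/8}\ge1-1/N$, at least $m/4$ of them occur for every $s\not\equiv t$. Call such $\xi$ good.

Let $\xi$ be good, and let $x,x'$ be possible pasts at phases $s\not\equiv t$. Whatever the errors are, $|x_j-x'_j|\ge|a_{s-j}-a_{t-j}|$. The right side is at least $1/6$ when $\xi_{s-j+1}\ne\xi_{t-j+1}$. Hence $\|x-x'\|\ge m^{1/2-\tau}/12\ge4^{-r}$.

We also have $a_s=4a_{s-1}-\xi_s+4^{-r}\xi_{s+r}$ and $|\xi_s-\xi_t|\le6|a_{s-1}-a_{t-1}|$. Therefore

$$
|a_s-a_t|\le10|a_{s-1}-a_{t-1}|+4^{-r}\le11\|x-x'\| .
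$$

So the function equal to $a_s$ on pasts of phase $s$ has an $11$-Lipschitz extension $\mu:\chi\to[0,1/3]$, and the process lies in $\mathcal P_1$.

The bit $\xi_{t+T+r}$ is independent of $Y_1,\dots,Y_{t-1}$, $T$ and the other bits. The Bayes risk for $a_{t+T}$ is thus at least $4^{-2r}/4$. Sequences that are not good contribute at most $1/N$ to it. Hence $R_n(\mathcal P_1)\ge cm^{1-2\tau}$.

**The class $\mathcal P_2$.** Let the errors have a symmetric density $q$ supported in $\{1\le|u|\le2\}$, with $\sqrt q$ smooth. Put $m=\lceil2\log_2n\rceil$ and $\delta=cm^{-\tau}$. For independent uniform signs $\xi_\sigma$, $\sigma\in\{\pm1\}^m$, define

$$
\mu(x)=\delta\,\xi_{(\operatorname{sign}x_1,\dots,\operatorname{sign}x_m)}\min(1,2|x_1|,\dots,2|x_m|).
$$

This function is $2c$-Lipschitz, so (A2) holds for small $c$. The recursion has the stationary solution

$$
Y_t=\epsilon_t+\delta\,\xi_{(\operatorname{sign}\epsilon_{t-1},\dots,\operatorname{sign}\epsilon_{t-m})},
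$$

because then $|Y_t|\ge1/2$ and $Y_t$ has the sign of $\epsilon_t$.

The sign patterns at two distinct times coincide with probability $2^{-m}$, even when the windows overlap. With probability at least $1-1/n$, the sign $\xi_\sigma$ used at time $t$ was not used at times $1,\dots,t-1$. The Bayes risk is at least $(1-1/n)\delta^2$.

**The class $\mathcal P_3$.** Let $N=n^{64}$, $m=\lceil2\log N\rceil$ and $\gamma=N(0,I_m)$. For vectors $v_1,\dots,v_N\in\mathbb R^m$, put

$$
\psi_i(x)=\Big(\langle x,v_i\rangle-\max_{i'\ne i}\langle x,v_{i'}\rangle\Big)_+,
$$

$$
E_i=\Big\{x:\ \psi_i(x)\ge\tfrac1{2\sqrt m},\ \ \langle x,v_i\rangle\ge\tfrac12\sqrt{\log N},\ \ |x|\le2\sqrt m\Big\}.
$$

We first choose the vectors so that $\max_i|v_i|\le2$ and $\gamma(\bigcup_iE_i)\ge1/5$. Draw them independently from $N(0,I_m/m)$, and draw $x$ from $\gamma$. Given $x$, the variables $g_i=\sqrt m\langle x,v_i\rangle/|x|$ are independent standard Gaussians. Let $g_{(1)}\ge g_{(2)}$ be the two largest. With $w=m^{-1/2}$, and with $\varphi,\Phi$ the standard normal density and distribution function,

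$$
\mathbb P(g_{(1)}-g_{(2)}\ge w)=N\int\varphi(y+w)\Phi(y)^{N-1}dy=\mathbb Ee^{-wg_{(1)}-w^2/2}\ge e^{-3/2}>\tfrac15 .
$$

The inequality follows from Jensen's inequality and $\mathbb Eg_{(1)}\le\sqrt{2\log N}$. With probability tending to one, $\sqrt m/2\le|x|\le2\sqrt m$ and $g_{(1)}\ge\sqrt{\log N}$. Also $\mathbb P(\max_i|v_i|>2)\le Ne^{-0.8m}\to0$. Suitable vectors therefore exist, and we fix them. The Gaussian tail bound gives $\gamma(E_i)\le N^{-1/32}=n^{-2}$.

Put $\delta=m^{-\tau-1/2}/2$ and $\phi_i=\min(m^{-\tau}\psi_i,\delta)$, viewed as functions of the first $m$ lags. At most one $\phi_i$ is nonzero at each point, and each is $4$-Lipschitz on $\chi$. For independent uniform signs $\xi_i$, the function $\mu=\sum_i\xi_i\phi_i$ is $8$-Lipschitz and bounded by $\delta$. Use standard Gaussian errors.

By Pinsker's inequality, from any past the next $m$ observations are within total variation $\delta\sqrt m=o(1)$ of $\gamma$. The chain thus has a stationary version. Starting it instead from a zero past at time $-n$ changes the law of $(Y_t)_{t>-m}$ by $o(1/n)$. We use this start and reveal the whole path before time $t$ to the forecaster. The signs are then independent under the posterior, with means

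$$
\tanh\Big(\sum_{-n\le s<t}\phi_i(X_s)Y_s\Big).
$$

At most $2n$ indices $i$ have $\phi_i(X_s)>0$ for some $s\le t-m$. These indices are determined before the first $m$ lags of $X_t$ are drawn. With probability at least $1/5-2/n-o(1)$, those lags lie in $E_i$ for some other index $i$. On that event, the argument of the hyperbolic tangent has absolute value at most $\delta\sum_{j\le m}|Y_{t-j}|\le2\delta m=o(1)$, while $\mu(X_t)=\delta\xi_i$. The Bayes risk is at least $\delta^2/10$. ∎

### S.2.6 Proof of Theorem 2

Put $\tau=\alpha-1/2>1$. For $k=1,2$, the upper bounds used the norm only in (S.1), in the bound $\mathbb E\|X_t-[X_t]\|^2\le C\eta^2$, and in (S.4). The first two remain valid, the second by Minkowski's inequality. The bound (S.4) becomes $CA^2b^2(b\ell)^{-2\tau-1}$, which is smaller by a factor $\ell$. All remainder terms were $O(\ell^{-2\tau-1})$. Hence $\varepsilon_1$ is unchanged, and $\varepsilon_2$ may be replaced by $C\ell^{-\alpha}\log\ell$.

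In the first example of Section S.2.5, pasts at distinct phases are now at distance at least $m^{1-\alpha}/24\ge4^{-r}$, so the same proof applies. The second example applies with $\delta=cm^{-\alpha}$. ∎

### S.2.7 Proof of Theorem 3

The process will write a random message, append check bits, and then emit a weak signal that depends on the resulting codeword. Again take $d=1$.

*Step 1: the code.* Let $D=\lceil2\log_2n\rceil$ and $R=100D$. Extend each $w\in\{0,1\}^D$ to a word $\bar w\in\{0,1\}^R$ so that, whenever $w\ne w'$ and $|k|\le R/4$, at least $R/8$ indices $i$ satisfy $\bar w_i\ne\bar w'_{i+k}$. Such extensions exist: by Hoeffding's inequality, independent random ones fail with probability at most $4^DRe^{-R/16}<1$.

Let $T$ be the least multiple of $4$ for which $m=RT$ satisfies $T^2m^{-2\tau}\ge128\log R$. Then $m=(\log n)^{1/(1-\tau)+o(1)}$.

*Step 2: writing a codeword.* Let $Y_t=4a_t+2b_t+s_t$, where the three bits are conditionally independent given the past. Start from $Y_0=4$ and $Y_t=0$ for $t<0$. Let the *age* $u$ of a past be the length of the current run of $a$, capped at $3m$. The bit $a$ flips with probability $m^{-2\tau}(u-2m)_+$. Every completed run is longer than $2m$, so two possible pasts of ages $u,u'$ satisfy

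$$
\|x-x'\|^2\ge c\,m^{-2\tau}|u-u'|. \tag{S.7}
$$

Divide the ages $1,\dots,m$ into $R$ slots of length $T$. Let $\kappa(u)$ be $m^{-2\tau}$ times the distance from $u$ to the nearest integer that is not in the first quarter of a slot. With probability $\kappa(u)$ the bit $b$ is overwritten, and otherwise it is kept. Thus $b$ is frozen during the last three quarters of each slot.

In the first $D$ slots, $b$ is overwritten by a fair bit. Let $w$ be the list of frozen values in these slots. In a slot $i>D$, the bit $b$ is overwritten by $\bar w_i$. Since $\kappa$ has sum at least $2\log R$ over each slot, every slot of a run contains an overwrite with probability at least $1-1/R$.

The square roots of both flip probabilities are Lipschitz on the possible pasts. For $a$, this follows from (S.7). For $b$, we may assume that the two pasts have the same last symbol, since otherwise their distance is at least $1$. The claim then follows from (S.7), unless both values of $\kappa$ are positive and the overwriting rules differ. In that case either the slots differ, so that $|u-u'|\ge T/2$, or the words $w$ differ, so that the pasts disagree at $T/2$ or more of the first $m$ lags. Either way, $\|x-x'\|^2\ge cTm^{-2\tau}\ge c\max\kappa$.

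*Step 3: the signal.* Put $r=\lceil5\log m\rceil$. Let $\mathcal X_{w,\sigma}$ be the set of possible pasts of age in $(m,2m]$ whose $R$ frozen values spell $\bar w$ and whose last $r$ values of $s$ form the string $\sigma$. These sets are at mutual distance at least $2\delta$, where $\delta=cm^{1/2-\tau}$.

This is clear if the strings $\sigma$ differ, and it follows from (S.7) if $|u-u'|\ge m/5$. In the remaining case, let $k$ be an integer nearest to $(u'-u)/T$. The frozen parts of slots $i$ and $i+k$ in the two pasts overlap in at least $T/4$ lags. By Step 1, the pasts disagree at $m/32$ or more of the first $2m$ lags.

For independent uniform signs $\xi_{w,\sigma}$, let $s_t=1$ with probability

$$
\frac12+\sum_{w,\sigma}\xi_{w,\sigma}\big(\delta-\operatorname{dist}(X_t,\mathcal X_{w,\sigma})\big)_+ .
$$

At most one term of the sum is nonzero. For each of the three bits, the angle $\arcsin\sqrt{\mathbb P(\text{bit}=1\mid x)}$ is Lipschitz on the possible pasts, with an absolute constant. Extend these angles to Lipschitz maps $\chi\to[0,\pi/2]$. The resulting process lies in $\mathcal P_2$.

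*Step 4: the risk.* Say that a sign is used at time $t$ if its term in the sum is nonzero. Before a given run, signs have been used for at most $n$ words $w$. The probability that the run overwrites $b$ in every slot and produces one of these words is at most $n2^{-D}\le1/n$. Within the run, the string $\sigma$ at a given age in $(m,2m]$ has occurred earlier with probability at most $2m(2/3)^r\le2/m$.

Each run therefore contains, in expectation, $(1-o(1))m$ times at which $X_t\in\mathcal X_{w,\sigma}$ and $\xi_{w,\sigma}$ has never been used. At those times, $\mu(X_t)$ has posterior variance $\delta^2$. The run lengths are iid with mean at most $4m$, so the average Bayes risk is at least

$$
\delta^2/5=(\log n)^{-(2\tau-1)/(1-\tau)-o(1)} .
$$

Finally, $(2\tau-1)/(1-\tau)<2\tau$ exactly when $\tau<1/\sqrt2$. ∎
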